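# Sleep, Sense or Forward: Local Policies Attain the Optimal Age in Erasure Trees with a Constant Factor More Energy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Age-of-Information (AoI) and energy consumption are competing objectives in status update systems. Their optimal tradeoff is known for one error-prone link. In a multi-hop network, however, the state contains the ages of all nodes, and an optimal policy may need global feedback. This paper studies a sensor that distributes updates over an arbitrary tree of non-interfering links, with independent memoryless erasures and instantaneous per-link ACK/NACK feedback. Sensing and every link have separate average energy budgets. We construct a local policy that uses at most $25/8$ times each budget. At every node, its average AoI is no larger than the best that any causal centralized policy can achieve there within the budgets. The factor does not depend on the tree, the erasure probabilities or the budgets. With $150$ in place of $25/8$, a policy with one age threshold per node does the same for all convex nondecreasing age costs simultaneously. We also determine the least energy of every link under average AoI targets. An explicit formula gives it within a factor of eight, and we find it exactly when the AoI must be minimal. In particular, minimal AoI over $n$ hops with a fixed erasure probability $p\in(0,1)$ takes only $(2+o(1))\sqrt{n/(\pi p)}$ transmissions per slot in total.

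**Index Terms**—Age-of-information, energy-age tradeoff, multi-hop network, decentralized control, coalescing random walks.

## I. Introduction

Real-time Internet-of-Things applications act on the latest status information available to them. The *age-of-information* (AoI), the time since that information was generated, measures its freshness [1]. Keeping the age low requires frequent sensing and transmission, both of which drain the batteries of the devices.

Gong, Zhu, Chen and Ma [2] solved the resulting tradeoff for one sensor, one monitor and one erasure link. Their sensor can sleep, retransmit its stored packet, or sense and transmit a new one. They showed that the optimal choice is governed by two thresholds, one on the AoI at the transmitter (AoIT) and one on the AoI at the receiver (AoIR).

In a network, an update crosses several links and may serve many monitors. The decisions are then coupled. A relay wastes energy if it forwards a packet that will be superseded a few hops later, and it delays all its descendants if it sleeps. The corresponding Markov decision process (MDP) has one age coordinate per node. Even if it could be solved, executing the solution would require knowledge of distant ages in every slot.

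In this paper, we ask how much this global knowledge is worth, and what the tradeoff of a whole network looks like. For trees of non-interfering memoryless erasure links, we show that it is worth at most a constant factor in energy, with no loss in age.

### A. Related Work

For a single link, Ceran, Gündüz and György [3] minimized the AoI under a transmission constraint, and [2] included sensing energy. Banerjee and Ulukus recently treated separate sampling and transmission constraints, with instantaneous [4] and delayed [5] feedback.

For two hops, Arafa and Ulukus [6] studied energy harvesting over error-free links. Gu *et al.* [7] formulated a constrained MDP for a relay with unreliable links, and found by simulation that a double-threshold rule is close to optimal. Zakeri *et al.* [8] considered resource-constrained relaying with several sources.

For longer routes, much more is known when energy is free. Bedewy, Sun and Shroff [9] proved the optimality of preemptive last-generated first-served forwarding for exponential transmission times. Yates [10], [11] showed that the age along a line of preemptive memoryless servers is distributed as a sum of independent per-hop terms, and we use the slotted form of this fact. He also noted that the rate of delivered updates is difficult to calculate [10]. That rate is what determines energy. Recursive calculations for such tandems appear in [12].

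Tripathi, Talak and Modiano [13] optimized over stationary randomized policies under interference constraints and proposed age-dependent heuristics. Delfani and Pappas [14] studied version-aware multi-hop communication with feedback. To our knowledge, no published policy is guaranteed to match the ages of the centralized optimum in a lossy multi-hop network at an energy overhead independent of the network size.

We borrow two ideas from other fields. Packets that supersede one another are coalescing random walks, whose density in one dimension obeys a classical inverse square-root law [15]. We count them by the reflection argument of Karlin and McGregor [16]. Nested power-of-two periods come from inventory theory [17], as does the idea of rounding periods at random [18].

### B. Main Results

Let $D_v$ and $\sigma_v$ be the mean and standard deviation of the time that one packet needs to reach node $v$ under persistent retransmission. No policy achieves an average AoI below $D_v$. For the model of Sec. II, our contributions are as follows.

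- We introduce the *epoch policy*, in which each link compares only the timestamps at its two ends, and calculate its energy exactly (Theorem 1).
- With at most $25/8$ times each budget, which is less than 5 dB, a randomized epoch policy matches the optimal centralized average AoI at all nodes simultaneously (Theorem 2). The centralized policy may even be chosen separately for each node.
- If $d_v$ is the smallest excess $\bar\Delta_w-D_w$ allowed at any node $w$ in the subtree of $v$, then the link into $v$ needs to deliver $\Theta\big(1/(1+d_v+\sigma_v)\big)$ packets per slot, with absolute constants. For $d_v=0$ we obtain the exact minimum (Theorem 3).
- On a line of $n$ identical links with one monitor, the epoch policy is asymptotically optimal as $n\to\infty$ without any extra energy (Theorem 4). On every tree, a simple recursion solves the weighted-sum problem within a factor $27/16$ (Corollary 1).
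- With at most $150$ times each budget, one age threshold per node suffices to match every centralized policy, at every node, for every convex nondecreasing age cost (Theorem 5).

We do not claim that these constants are the best possible, and we do not determine the exact optimal policy in general.

Sec. II gives the model, and Sec. III bounds the performance of centralized policies. The epoch policy is analyzed in Sec. IV, and its periods are chosen in Sec. V. Sec. VI treats convex age costs, Sec. VII gives an example, and Sec. VIII concludes the paper.

## II. System Model and Problem Formulation

Consider a finite tree whose root $0$ is the sensor. Every other node $v$ has a parent $v^-$, and *link $v$* is the link from $v^-$ to $v$. We write $w\preceq v$ if $w$ lies on the path from $0$ to $v$, endpoints included.

Time is slotted. Let $B_{v,k}=1$ if a transmission on link $v$ in slot $k$ would succeed, and $B_{v,k}=0$ otherwise. These variables are independent, with $\Pr(B_{v,k}=1)=q_v=1-p_v\in(0,1]$. Links do not interfere, and a relay can receive and transmit in the same slot. Each transmission is followed by an immediate, error-free and cost-free ACK or NACK.

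Let $t_{v,k}=1$ if link $v$ transmits in slot $k$, and let $t_{0,k}=1$ if the sensor senses at the beginning of slot $k$. Otherwise these variables are zero. Each such operation consumes energy $E_v>0$. As in [2], a packet can be sent in the slot in which it is sensed. We set $q_0=1$.

### A. Definitions of AoI

Each node stores its freshest packet. Let $U_{v,k}$ be the generation time of the packet held by $v$ in slot $k$, after the sensing decision and before the transmissions. Initially all nodes hold a packet generated at time $0$.

**Definition 1.** The AoI of node $v$ in slot $k$ is $a_{v,k}=k-U_{v,k}$. The AoIT and AoIR of link $v$ are $a_{v^-,k}$ and $a_{v,k}$.

Thus $a_{0,k}=0$ if $t_{0,k}=1$, and $a_{0,k}=a_{0,k-1}+1$ otherwise, with $a_{0,0}=0$. For $v\ne0$ we have $a_{v,1}=1$ and

$$
a_{v,k+1}=\begin{cases}a_{v^-,k}+1,&\text{if } t_{v,k}B_{v,k}=1,\\ a_{v,k}+1,&\text{otherwise.}\end{cases}\tag{1}
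$$

In particular, $a_{v,k}\ge a_{v^-,k}$. A tree with two nodes is the system of [2].

**Definition 2.** A *centralized policy* chooses all actions in slot $k$ from an independent random seed and all past channel variables $\{B_{w,j}:j<k\}$. A policy is *local* if link $v$ uses only $k$, $U_{v^-,k}$ and $U_{v,k}$, and the sensor uses only $k$ and its own timestamp, together with parameters fixed before operation starts.

The transmitter of link $v$ knows $U_{v,k}$ from its ACKs. Hence a local policy needs no further signaling.

### B. Energy-Age Tradeoff Problem

The average AoI and the average activity are

$$
\bar\Delta_v=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,a_{v,k},\qquad
f_v=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,t_{v,k}.\tag{2}
$$

Expectations include the random seed. We omit the constant $1/2$ that accounts for aging within a slot. The average energy of operation $v$ is $E_vf_v$. For $v\ne0$, $B_{v,k}$ is independent of $t_{v,k}$, so the rate of successful operations at every node is

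$$
\lambda_v=q_vf_v .
$$

Given numbers $\beta_v>0$, a policy *meets the budgets* if $f_v\le\beta_v$ for all $v$, including $v=0$. Equivalently, $\lambda_v\le r_v$, where $r_v=q_v\beta_v$. Define

$$
\Delta_v^*=\inf\{\bar\Delta_v:\text{the policy is centralized and meets the budgets}\}.\tag{3}
$$

The infimum is taken separately for each node.

**Remark 1.** Suppose instead that one transmission reaches all children of a node, with independent erasures, and that the budget is per node. Such a policy is a special case of ours in which sibling links act together. The comparisons in Theorems 2 and 5 therefore remain valid, with the energy factor of a node multiplied by its number of children.

### C. Path Delay

Let $G_w$, $w\ne 0$, be independent variables with $\Pr(G_w=j)=q_wp_w^{j-1}$ for $j\ge1$. Set

$$
S_v=\sum_{0\ne w\preceq v}G_w,\qquad D_v=\mathbb E S_v=\sum_{0\ne w\preceq v}\frac1{q_w},\qquad \sigma_v^2=\operatorname{Var}S_v=\sum_{0\ne w\preceq v}\frac{p_w}{q_w^2}.
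$$

In particular, $S_0=0$. With $S_v'$ an independent copy of $S_v$, define for integers $T\ge1$

$$
\rho_v(T)=\frac1T\Pr\big(-T<S_v-S_v'\le T\big).\tag{4}
$$

This function will appear both in the lower bound and as the exact delivery rate of the epoch policy.

## III. Lower Bounds for Centralized Policies

A centralized policy need not be stationary. The following lemma extracts the three properties of its age distributions that we need. We write $X\ge_{\rm st}Y$ if $\Pr(X>z)\ge\Pr(Y>z)$ for all $z$.

**Lemma 1.** *Fix a centralized policy. For the nodes with $\bar\Delta_v<\infty$, there are nonnegative integer random variables $A_v$ with the following properties.*

*(a) $\mathbb E\varphi(A_v)\le\limsup_K K^{-1}\sum_{k\le K}\mathbb E\varphi(a_{v,k})$ for every function $\varphi\ge0$.*

*(b) $\Pr(A_v=z)\le\lambda_v$ for every $z$.*

*(c) For $v\ne0$, $A_v$ has the law of $C_v+G_v$, where $C_v$ is independent of $G_v$ and $C_v\ge_{\rm st}A_{v^-}$.*

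*Proof.* See Appendix A. ∎

Call $x_v=\mathbb EA_v-D_v$ the *excess age*. By (a) and (c),

$$
A_v\ge_{\rm st}S_v,\qquad 0\le x_w\le x_v\le\bar\Delta_v-D_v\quad\text{for } w\preceq v.\tag{5}
$$

Thus the law of $A_v$ is obtained by moving the mass of $S_v$ upward until no point carries more than $\lambda_v$. The excess age is the total movement. The next result bounds it from below.

**Proposition 1.** *For every centralized policy, every node with $\bar\Delta_v<\infty$ and every integer $T\ge1$,*

$$
T\rho_v(T)\le2\lambda_v(T+x_v).\tag{6}
$$

*In addition,*

$$
x_v\ge\frac1{4\lambda_v}-\sigma_v-\frac12.\tag{7}
$$

*Proof.* We drop the index $v$. Let $F$ and $H$ be the distribution functions of $S$ and $A$, and put $b=F-H$. By (5), $b\ge0$ and $\sum_{z\in\mathbb Z}b(z)=x$. Lemma 1(b) gives

$$
F(z)-F(z-T)\le b(z)+H(z)-H(z-T)\le b(z)+\lambda T .
$$

Since $S-S'$ is symmetric,

$$
\begin{aligned}
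T\rho(T)&=\Pr(0\le S-S'\le T-1)+\Pr(1\le S-S'\le T)\\
&=\sum_z\Pr(S=z)\big[F(z)-F(z-T)+F(z-1)-F(z-1-T)\big]\\
&\le2\lambda T+\sum_z\Pr(S=z)\big[b(z)+b(z-1)\big].
\end{aligned}
$$

Substitute $\Pr(S=z)=\Pr(A=z)+b(z)-b(z-1)$. The terms $b(z)^2-b(z-1)^2$ telescope to zero. The remaining sum is at most $2\lambda x$, which proves (6).

For (7), couple $A\ge S$. Then $\mathbb E|A-D|\le x+\sigma$. On the other hand, $\Pr(|A-D|\le h)\le\lambda(2h+1)$, so

$$
\mathbb E|A-D|\ge\int_0^\infty(1-\lambda-2\lambda h)_+\,dh=\frac{(1-\lambda)_+^2}{4\lambda}\ge\frac1{4\lambda}-\frac12 .
$$

This proves (7). ∎

## IV. Epoch Policy

Choose positive integer periods $T_v$ such that $T_{v^-}$ divides $T_v$ for every $v\ne0$.

**Definition 3.** Under the *epoch policy*, the sensor senses in the slots divisible by $T_0$. Link $v$ transmits in slot $k$ if

$$
\lfloor U_{v^-,k}/T_v\rfloor>\lfloor U_{v,k}/T_v\rfloor,\tag{8}
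$$

and sleeps otherwise.

Each link thus divides the timestamps into epochs of its own length. It transmits only while its packet belongs to a later epoch than the receiver's packet. The relays need no clock.

We compare this policy with the one that senses and transmits in every slot. Extend the channel variables independently to all $k\in\mathbb Z$. Define the *ideal timestamps* by $R_{0,k}=k$ and $R_{v,k}=R_{v^-,j}$, where $j$ is the last slot before $k$ with $B_{v,j}=1$. Write $R^+_{v,k}=\max\{R_{v,k},0\}$. Induction using (1) shows that every policy satisfies

$$
U_{v,k}\le R_{v,k}^+.\tag{9}
$$

**Lemma 2.** *The variable $k-R_{v,k}$ has the law of $S_v$. The expected number of slots $k\le K$ in which $\lfloor R^+_{v,k}/T\rfloor$ increases is $K\rho_v(T)+O(1)$ as $K\to\infty$. Moreover,*

$$
\rho_v(T)\le\min\Big\{\frac1T,\ \frac1{\sigma_v+1/2}\Big\}.\tag{10}
$$

*Proof.* See Appendix B. ∎

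**Theorem 1.** *Under the epoch policy, every node satisfies*

$$
\bar\Delta_v\le D_v+\frac{T_v-1}{2},\qquad f_v=\frac{\rho_v(T_v)}{q_v}.\tag{11}
$$

*The first relation is an equality if $T_v=T_0$. On every sample path and in every slot, $a_{v,k}$ exceeds the AoI under any other policy by at most $T_v-1$.*

*Proof.* See Appendix C. ∎

The age bound in (11) involves only the last period on the path. Hence the losses caused by sleeping do not accumulate from hop to hop.

## V. Finding the Periods

### A. Given Energy Budgets

Define

$$
\hat x_v=\max_{w\preceq v}\ \max_{T\ge1}\ \Big(\frac{T\rho_w(T)}{2r_w}-T\Big)_+ .\tag{12}
$$

Since $T\rho_w(T)\le1$, the inner maximum is a line search over $T<1/(2r_w)$. The numbers $\hat x_v$ are nondecreasing along every path and can be calculated in one pass from the root.

We turn real numbers $y_v\ge1$ that are nondecreasing along every path into periods as follows. Draw one number $\xi$, uniform on $[0,1)$, for the whole network. Write $y_v=2^j(1+\eta)$ with $j$ an integer and $0\le\eta<1$. Set $T_v=2^{j+1}$ if $\xi<\eta$, and $T_v=2^j$ otherwise. For each $\xi$ this map is nondecreasing in $y_v$, so $T_{v^-}$ divides $T_v$. Furthermore,

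$$
\mathbb ET_v=y_v,\qquad \mathbb E\frac1{T_v}=\frac{(1+\eta)(1-\eta/2)}{y_v}\le\frac9{8y_v}.\tag{13}
$$

**Theorem 2.** *Consider any tree, erasure probabilities and budgets in the model of Sec. II. The epoch policy obtained by rounding $y_v=2\hat x_v+1$ satisfies*

$$
\bar\Delta_v\le\Delta_v^*\qquad\text{and}\qquad f_v\le\frac{25}8\,\beta_v\qquad\text{for every node } v.\tag{14}
$$

*A deterministic epoch policy achieves (14) with the factor $4$. If the tree is a line and the age inequality is required only at its last node, a deterministic epoch policy with one common period achieves the factor $3$.*

*Proof.* Take a centralized policy that meets the budgets and has $\bar\Delta_v<\infty$. Apply (6) at each $w\preceq v$, and use $\lambda_w\le r_w$ and (5). This gives $\bar\Delta_v\ge D_v+\hat x_v$. Hence $\Delta_v^*\ge D_v+\hat x_v$.

By (11) and (13), the epoch policy has $\bar\Delta_v\le D_v+\hat x_v$. Definition (12) gives

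$$
\rho_v(T)\le2r_v\Big(1+\frac{\hat x_v}T\Big)\quad\text{for all }T\ge1.\tag{15}
$$

Therefore

$$
q_vf_v=\mathbb E\rho_v(T_v)\le2r_v\Big(1+\frac{9\hat x_v}{8(2\hat x_v+1)}\Big)\le\frac{25}8r_v .
$$

For the deterministic version, let $T_v$ be the largest power of two not exceeding $2\hat x_v+1$. Then $T_v>\hat x_v$, and (15) gives the factor $4$.

On a line with last node $n$, use the common period $T=\lfloor2\hat x_n\rfloor+1$. Then $(T-1)/2\le\hat x_n$ and $T\ge2\hat x_v$ for all $v$, so (15) gives the factor $3$. ∎

### B. Given Age Targets

The tradeoff can also be read in the other direction. Impose the targets $\bar\Delta_v\le D_v+\delta_v$, where $\delta_v\in[0,\infty]$ is finite at the leaves. Let $d_v$ be the smallest $\delta_w$ in the subtree rooted at $v$.

**Theorem 3.** *Every centralized policy that meets the targets satisfies*

$$
f_v\ge\frac{1}{4q_v(1+d_v+\sigma_v)}\quad\text{for every }v.\tag{16}
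$$

*The epoch policy in which $T_v$ is the largest power of two not exceeding $2d_v+1$ meets the targets with*

$$
f_v\le\frac{2}{q_v(1+d_v+\sigma_v)}\quad\text{for every }v.\tag{17}
$$

*At every node with $d_v=0$, this policy has exactly the least activity among all centralized policies that meet the targets, namely*

$$
f_v=\frac{\Pr\big(S_v-S_v'\in\{0,1\}\big)}{q_v}.\tag{18}
$$

*Proof.* See Appendix D. ∎

Up to constants, the links before $v$ therefore affect its energy only through the delay spread $\sigma_v$. This spread reduces the required energy in the same way as a tolerance for excess age. Random delays cause fresh packets to supersede older ones, so fewer packets remain to be forwarded.

### C. Performance without Extra Energy

**Theorem 4.** *Let the tree be a line $0,1,\dots,n$. The epoch policy with the common period $T=\lceil\max_v1/r_v\rceil$ meets the budgets. With $\bar\sigma=1+\sigma_n$, it satisfies*

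$$
\bar\Delta_n-\Delta_n^*\le\bar\sigma\Big(3+\sqrt{2\ln(1+T/\bar\sigma)}\Big).\tag{19}
$$

*If the links have a common erasure probability, then $\bar\Delta_n/\Delta_n^*=1+O\big(\sqrt{(\ln n)/n}\big)$ as $n\to\infty$, uniformly in that probability and in the budgets.*

*Proof.* See Appendix E. ∎

Finally, consider the network version of the objective in [2],

$$
J=\sum_v\gamma_v\bar\Delta_v+\omega\sum_vE_vf_v ,
$$

where $\omega>0$, $\gamma_v\ge0$, and $\gamma_v>0$ at the leaves. Let $J^*$ be its infimum over centralized policies, and let $J_0=\sum_v\gamma_vD_v$ be its unavoidable part. For powers of two $T$ and $T'$, define from the leaves upward

$$
Q_v(T)=\frac{\gamma_v(T-1)}2+\frac{\omega E_v\rho_v(T)}{q_v}+\sum_{w:\,w^-=v}\ \min_{T'\ge T}Q_w(T').\tag{20}
$$

**Corollary 1.** *The periods that attain $\min_TQ_0(T)$ define a deterministic epoch policy with*

$$
J\le\frac{27}{16}J^*\qquad\text{and}\qquad J-J_0\le\frac52\,(J^*-J_0).
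$$

*It suffices to search the powers of two up to $1+2\omega\sum_vE_v/\gamma_{\min}$, where $\gamma_{\min}$ is the smallest weight of a leaf.*

*Proof.* See Appendix F. ∎

## VI. Threshold Policy for Convex Age Costs

Estimation and control errors often grow faster than linearly with the age. For such costs, a link should also react when its AoIR becomes unusually large. This leads back to the threshold structure of [2].

**Definition 4.** Given integers $\theta_v\ge0$, the *threshold policy* senses in slot $k$ if $a_{0,k-1}\ge\theta_0$. It transmits on link $v$ if

$$
a_{v,k}>\max\{a_{v^-,k},\theta_v\}.\tag{21}
$$

In all other cases the sensor or the link sleeps.

We choose the thresholds from the root downward, with the convention $h_{0^-}=D_{0^-}=0$. Call $v$ a *bottleneck* if

$$
\frac1{6r_v}\ge\max\{13\sigma_v,\ 2h_{v^-},\ 2\}.\tag{22}
$$

Set

$$
(h_v,\theta_v)=\begin{cases}\Big(\dfrac1{6r_v},\ \Big\lfloor D_{v^-}+\dfrac1{6r_v}\Big\rfloor\Big),&\text{if $v$ is a bottleneck},\\[2mm] (h_{v^-},\ 0),&\text{otherwise.}\end{cases}\tag{23}
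$$

A link that is not a bottleneck transmits whenever it has a newer packet than its receiver. In all cases, $h_v\ge h_{v^-}$ and $\theta_v\le D_{v^-}+h_v$.

To bound the ages, define

$$
Y_0=\theta_0,\qquad Y_v=\max\{Y_{v^-},\theta_v\}+G_v .\tag{24}
$$

**Lemma 3.** *Under the thresholds (23), $a_{v,k}\le_{\rm st}Y_v$ for all $k$, and*

$$
\mathbb E(Y_v-D_v-h_v)_+^2\le4\sigma_v^2.\tag{25}
$$

*If a centralized policy meets the budgets and has $\bar\Delta_v<\infty$, then its variable $A_v$ satisfies*

$$
\mathbb E(Y_v-z)_+\le\mathbb E(A_v-z)_+\quad\text{for all real }z.\tag{26}
$$

*Proof.* See Appendix G. ∎

**Lemma 4.** *Under the thresholds (23), every node satisfies $\lambda_vh_v\le12.5$ and $\lambda_v\sigma_v\le\sqrt2$.*

*Proof.* See Appendix H. ∎

**Theorem 5.** *Consider any tree, erasure probabilities and budgets in the model of Sec. II. The threshold policy (23) has $f_v\le150\beta_v$ for every $v$. Let $a_{v,k}$ be its ages, and let $a'_{v,k}$ be the ages under any centralized policy that meets the budgets. Then*

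$$
\sup_k\mathbb E\varphi(a_{v,k})\le\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\varphi(a'_{v,k})\tag{27}
$$

*for every node $v$ and every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$.*

*Proof.* At a bottleneck, Lemma 4 gives $\lambda_v\le12.5/h_v=75r_v$. At any other node, (22) fails and $h_v=h_{v^-}$. Lemma 4 and $\lambda_v\le1$ then give

$$
\frac{\lambda_v}{r_v}\le6\max\{13\sqrt2,\ 25,\ 2\}=150 .
$$

For (27), we may assume that $\varphi$ is not constant and that the right side is finite. Then $\varphi$ eventually grows at least linearly, so the centralized policy has a finite average AoI at $v$. The function $\varphi$ is a constant plus a nonnegative mixture of the functions $(\cdot-z)_+$. Lemma 3 therefore gives $\mathbb E\varphi(a_{v,k})\le\mathbb E\varphi(Y_v)\le\mathbb E\varphi(A_v)$, and Lemma 1(a) completes the proof. ∎

The thresholds do not depend on $\varphi$. One configuration therefore serves monitors with different, and even unknown, convex age costs.

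## VII. Example

Consider a line of $n$ links with a common erasure probability $p\in(0,1)$, and put $q=1-p$. Suppose that the last node must have the minimal average AoI $n/q$. By Theorem 3, the least activity of link $v$ is exactly $\rho_v(1)/q$. For $p=1/2$, the first three values are $1$, $2/3$ and $14/27$.

The difference $S_v-S_v'$ is a sum of $v$ independent, identically distributed, symmetric integer variables with span one and variance $2p/q^2$. The local limit theorem gives $\rho_v(1)\sim q/\sqrt{\pi pv}$. The least total number of transmissions per slot is therefore

$$
\sum_{v=1}^n\frac{\rho_v(1)}q=(2+o(1))\sqrt{\frac n{\pi p}}.\tag{28}
$$

If an excess age $\delta$ is allowed, summing (16) and (17) shows that the least total is $\Theta\big(n/(\delta+\sqrt n)\big)$, with constants depending only on $p$. A tolerance of order $\sqrt n$ thus saves at most a constant factor in transmit energy. Beyond that point, the energy is inversely proportional to the tolerance.

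For comparison, suppose that the sensor senses in every slot and that link $v$ transmits independently with a fixed probability $f_v$, as in the stationary randomized policies of [13]. The average AoI is then

$$
\sum_{v=1}^n\frac1{qf_v}\ge\frac{n^2}{q\sum_{v=1}^nf_v}.
$$

With the total energy (28), this is at least of order $n^{3/2}$, whereas the epoch policy achieves $n/q$.

## VIII. Conclusion

We studied the energy-age tradeoff in trees of non-interfering links with memoryless erasures and per-link feedback. A local epoch policy matches the optimal centralized average AoI at every node with at most $25/8$ times each energy budget. With a larger absolute factor, one threshold per node suffices for all convex nondecreasing age costs. Up to constants, the delivery rate that a link needs is determined by the excess age tolerated after it and the delay spread accumulated up to it. The best possible energy factor remains open, as do networks with several routes to a node and channels with memory.

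## Appendix

### A. Proof of Lemma 1

For $v\ne0$, let $c_{v,k}=a_{v^-,k}$ if $t_{v,k}=1$, and $c_{v,k}=a_{v,k}$ otherwise. Then $a_{v^-,k}\le c_{v,k}\le a_{v,k}$. By (1) and the independence of $B_{v,k}$ from $(c_{v,k},a_{v,k})$,

$$
\Pr(a_{v,k+1}=z+1)=q_v\Pr(c_{v,k}=z)+p_v\Pr(a_{v,k}=z).\tag{29}
$$

Average the laws of $a_{v,k}$ and of $c_{v,k}$ over $k\le K$. If $\bar\Delta_v<\infty$, these averaged laws are tight by Markov's inequality, and the same holds at all ancestors of $v$. Choose one subsequence of $K$ along which they converge at all such nodes. Let $A_v$ and $C_v$ have the limit laws.

Property (a) follows from Fatou's lemma.

Between two successful operations at $v$, the age strictly increases. Hence the number of slots $k\le K$ with $a_{v,k}=z$ is at most one plus the number of successful operations up to slot $K$. Taking expectations and dividing by $K$ proves (b).

Finally, averaging (29) gives

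$$
\Pr(A_v=z+1)=q_v\Pr(C_v=z)+p_v\Pr(A_v=z),
$$

and $\Pr(A_v=0)=0$. The unique solution is the law of $C_v+G_v$ with independent summands. The inequality $c_{v,k}\ge a_{v^-,k}$ gives $C_v\ge_{\rm st}A_{v^-}$, which proves (c).

### B. Proof of Lemma 2

All claims are immediate for $v=0$, so let $v\ne0$. Let $j$ be the last slot before $k$ with $B_{v,j}=1$. Then

$$
k-R_{v,k}=(k-j)+(j-R_{v^-,j}).
$$

The first term has the law of $G_v$ and depends only on link $v$. Given $j$, the second has the law of $S_{v^-}$ by induction. This proves the first claim.

*Counting the increases.* Place a token at the root in slot $m$, and let it move toward $v$. When it is at $w^-$, it crosses link $w$ in the first slot $k$ with $B_{w,k}=1$, and is at $w$ in slot $k+1$. Let $\tau(m)$ be the first slot in which it is at $v$. Then $\tau$ is nondecreasing, and $\tau(m)-m$ has the law of $S_v$.

Induction along the path shows that $R_{v,k}\ge m$ if and only if $\tau(m)\le k$. Hence

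$$
\lfloor R^+_{v,k}/T\rfloor=\#\{i\ge1:\tau(iT)\le k\}.
$$

The number of slots up to $K$ in which this quantity increases is

$$
\#\{i\ge1:\ \tau(iT)\le K,\ \tau(iT)<\tau((i+1)T)\}.
$$

Replacing the condition $\tau(iT)\le K$ by $iT\le K$ changes its expectation by at most $\sum_{l\ge0}\Pr(S_v>l)=D_v$. By stationarity, the expectation is therefore $(K/T)\Pr(\tau(0)<\tau(T))+O(1)$.

*Reflection.* Say that the tokens started in slots $0$ and $T$ *meet* if they are at the same node other than $v$ in some slot $k\ge T$. If they meet, they arrive together. If they do not, the first arrives strictly earlier, because a token moves at most one hop per slot. Thus $\Pr(\tau(0)<\tau(T))$ is the probability of not meeting.

Until they meet, the tokens use different channel variables. This probability is therefore unchanged if they move independently throughout, with arrival times $S_v$ and $T+S_v'$. For independent tokens, not meeting still implies $S_v<T+S_v'$. After a meeting, their arrival times are exchangeable. Consequently,

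$$
\Pr(\text{no meeting})=\Pr(S_v<T+S_v')-\Pr(S_v>T+S_v')=T\rho_v(T),
$$

where the last step uses the symmetry of $S_v-S_v'$. This proves the second claim.

*The bound (10).* Clearly $\rho_v(T)\le1/T$. A union bound gives $\Pr(\tau(0)<\tau(T))\le T\Pr(\tau(0)<\tau(1))$, so $\rho_v(T)\le\rho_v(1)$. The characteristic function of $S_v-S_v'$ is

$$
\prod_{0\ne w\preceq v}\frac1{1+2(p_w/q_w^2)(1-\cos\phi)}\le\frac1{1+2\sigma_v^2(1-\cos\phi)}.
$$

By Fourier inversion,

$$
\rho_v(1)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(1+\cos\phi)\,d\phi}{1+2\sigma_v^2(1-\cos\phi)}=\frac2{1+\sqrt{1+4\sigma_v^2}}\le\frac1{\sigma_v+1/2}.
$$

### C. Proof of Theorem 1

We claim that

$$
\lfloor U_{v,k}/T_v\rfloor=\lfloor R^+_{v,k}/T_v\rfloor\quad\text{for all }v\text{ and }k\ge1.\tag{30}
$$

At the root this holds because $U_{0,k}=T_0\lfloor k/T_0\rfloor$. Suppose that it holds at $v^-$. Since $T_{v^-}$ divides $T_v$, we also have

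$$
\lfloor U_{v^-,k}/T_v\rfloor=\lfloor R^+_{v^-,k}/T_v\rfloor.\tag{31}
$$

Now use induction on $k$. Both sides of (30) vanish for $k=1$. If $B_{v,k}=0$, neither side changes in the next slot. If $B_{v,k}=1$, the right side takes the value (31). So does the left side, because either link $v$ transmits successfully, or its two timestamps already lie in the same epoch. This proves (30).

Equations (9) and (30) give the sample-path claim. They also give

$$
a_{v,k}\le k-T_v\lfloor R_{v,k}/T_v\rfloor=(k-R_{v,k})+(R_{v,k}\bmod T_v).
$$

By Lemma 2, the expectation of the right side is $D_v+\mathbb E[(k-S_v)\bmod T_v]$. Its average over $T_v$ consecutive slots is $D_v+(T_v-1)/2$. If $T_v=T_0$, all timestamps are multiples of $T_v$. The inequality is then an equality unless $R_{v,k}<0$, and the expected difference tends to zero.

By (8), a successful operation at $v$ occurs exactly when the left side of (30) increases. Lemma 2 gives $q_vf_v=\rho_v(T_v)$.

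### D. Proof of Theorem 3

A policy that meets the targets has finite average AoI at every node. By (5), it has $x_v\le d_v$. Thus (7) implies (16).

The stated periods satisfy the divisibility condition, since $d_v$ is nondecreasing along every path. They meet the targets by (11). Since $T_v>d_v+1/2$, (10) gives

$$
\frac1{\rho_v(T_v)}\ge\max\{d_v+1/2,\ \sigma_v+1/2\}\ge\frac{1+d_v+\sigma_v}2,
$$

which proves (17).

If $d_v=0$, then $T_v=1$, and (11) gives (18). It remains to show that no policy meeting the targets uses less. Such a policy has $x_v=0$, so $A_v$ has the law of $S_v$. For $v=0$, Lemma 1(b) gives $f_0\ge1$, as required.

For $v\ne0$, let $a^*_k=k-R^+_{v,k}$. This variable has the law of $\min\{S_v,k\}$, and $a_k^*\le a_{v,k}$ by (9). For every integer $M$,

$$
\Pr(a_{v,k}>a_k^*)\le\Pr(a_k^*>M)+\sum_{z=0}^M\big[\Pr(a_k^*\le z)-\Pr(a_{v,k}\le z)\big].
$$

Average over $k\le K$, let $K\to\infty$ along the subsequence of Appendix A, and then let $M\to\infty$. The expected fraction of slots with $a_{v,k}>a_k^*$ tends to zero.

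Whenever $R^+_{v,k+1}>R^+_{v,k}$, either link $v$ transmits successfully in slot $k$ or $a_{v,k+1}>a^*_{k+1}$. Lemma 2 therefore gives $\lambda_v\ge\rho_v(1)$.

### E. Proof of Theorem 4

The budgets are met because $\rho_v(T)\le1/T\le r_v$. Let $w$ minimize $r_w$, and put $y=1/r_w$. By Theorem 1,

$$
\bar\Delta_n=D_n+(T-1)/2\le D_n+y/2 .
$$

For $\alpha\ge0$, the second derivative of $\ln\mathbb Ee^{-\alpha G_v}$ is $p_ve^{-\alpha}/(1-p_ve^{-\alpha})^2$, which is at most $p_v/q_v^2$. The Chernoff bound therefore gives

$$
\Pr(S_w\le D_w-h)\le e^{-h^2/(2\bar\sigma^2)}\quad\text{for }h\ge0.
$$

Take $h=\bar\sigma\sqrt{2\ln(1+T/\bar\sigma)}$ and $z=D_w-h$. The right side becomes $\varepsilon=\bar\sigma/(\bar\sigma+T)$, and $\varepsilon y\le\bar\sigma$.

Consider any centralized policy that meets the budgets with a finite average AoI at node $n$. By (5) and Lemma 1(b), $\Pr(A_w\le z+s)\le\varepsilon+(s+1)/y$ for $s\ge0$. Integrating over $s$ gives

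$$
\mathbb E(A_w-z)_+\ge\frac y2\Big(1-\varepsilon-\frac1y\Big)_+^2\ge\frac y2-\varepsilon y-1 .
$$

Also, $\mathbb E(z-A_w)_+\le\mathbb E(D_w-S_w)_+\le\bar\sigma/2$. Hence

$$
x_n\ge x_w\ge\frac y2-h-\bar\sigma-1-\frac{\bar\sigma}2\ge\frac y2-h-3\bar\sigma,
$$

which proves (19).

Let $\eta=\bar\sigma/\bar\Delta_n$, where $\bar\Delta_n$ refers to the epoch policy. Since $\bar\Delta_n\ge T/2$, (19) gives

$$
1-\frac{\Delta_n^*}{\bar\Delta_n}\le\eta\Big(3+\sqrt{2\ln(1+2/\eta)}\Big).
$$

The right side is increasing in $\eta$. For a common erasure probability $p$, we have $\eta\le\bar\sigma/D_n=(1-p+\sqrt{np})/n\le2/\sqrt n$. The last claim follows.

### F. Proof of Corollary 1

The recursion (20) minimizes

$$
\hat J=J_0+\sum_v\Big[\frac{\gamma_v(T_v-1)}2+\frac{\omega E_v\rho_v(T_v)}{q_v}\Big]
$$

over powers of two that are nondecreasing along every path. By Theorem 1, the resulting policy has cost at most $\min\hat J$. The choice $T_v\equiv1$ has $\hat J-J_0\le\omega\sum_vE_v$. This bounds the optimal periods at the leaves, and hence everywhere, as stated.

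Fix a centralized policy with finite cost $J'$, and let $\lambda_v$, $x_v$ and $A_v$ refer to it. The minimum of $\hat J$ is at most its expectation under either of the following two roundings.

First, round $y_v=1+5x_v$. Then $\mathbb E(T_v-1)/2=5x_v/2$. By (6) and (13),

$$
\mathbb E\rho_v(T_v)\le2\lambda_v(1+9/40)\le5\lambda_v/2 .
$$

Hence $\min\hat J-J_0\le\frac52(J'-J_0)$.

Second, put $m_v=\mathbb EA_v$ and round $y_v=\max\{1,\frac23(2m_v+1)\}$. Since $D_v\le m_v$, we have $D_v+\mathbb E(T_v-1)/2\le\frac53m_v$. Adding an independent uniform variable on $[0,1)$ to $A_v$ gives a nonnegative variable with density at most $\lambda_v$. Its mean $m_v+1/2$ is therefore at least $1/(2\lambda_v)$. By (10) and (13),

$$
\mathbb E\rho_v(T_v)\le\frac9{8y_v}\le\frac{27}{16}\lambda_v .
$$

Hence $\min\hat J\le\frac{27}{16}J'$. Taking the infimum over centralized policies proves both claims.

### G. Proof of Lemma 3

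At the root, $a_{0,k}\le\theta_0=Y_0$. For $v\ne0$, rule (21) gives

$$
a_{v,k+1}\le1+B_{v,k}\max\{a_{v^-,k},\theta_v\}+(1-B_{v,k})a_{v,k},
$$

where $B_{v,k}$ is independent of the ages in slot $k$. Since $G_v$ is geometric, the law of $Y_v$ is the mixture of the laws of $1+\max\{Y_{v^-},\theta_v\}$ and $1+Y_v$, with weights $q_v$ and $p_v$. Also, $a_{v,1}=1\le Y_v$. Induction on the depth and on $k$ gives $a_{v,k}\le_{\rm st}Y_v$.

Next, set $W_0=0$ and $W_v=(W_{v^-})_++G_v-1/q_v$. From $h_{v^-}\le h_v$ and $\theta_v\le D_{v^-}+h_v$, induction gives

$$
Y_v\le D_v+h_v+W_v .
$$

The variable $W_v$ is the maximum of the partial sums of the centered variables $G_w-1/q_w$, taken from $v$ toward the root. Doob's $L^2$ maximal inequality gives $\mathbb EW_v^2\le4\sigma_v^2$. This proves (25), and also shows that $\mathbb EY_v\le D_v+h_v+2\sigma_v$.

Now fix a centralized policy as in the statement. At a bottleneck $w\preceq v$ we have $1/r_w=6h_w$, $h_w\ge2$ and $\sigma_w\le h_w/13$. By (7),

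$$
x_w\ge\tfrac32h_w-\tfrac12-\sigma_w\ge\tfrac54h_w-\sigma_w\ge h_w+2\sigma_w .
$$

Therefore

$$
\mathbb EY_w\le\mathbb EA_w\quad\text{at every bottleneck }w\preceq v.\tag{32}
$$

We prove (26) by induction along the path. If the root is not a bottleneck, then $Y_0=0\le A_0$. If it is, then $Y_0$ is a constant no larger than $\mathbb EA_0$, and Jensen's inequality applies.

For $w\ne0$, put $M=\max\{Y_{w^-},\theta_w\}$. By Lemma 1(c), it suffices to prove

$$
\mathbb E(M-z)_+\le\mathbb E(C_w-z)_+\quad\text{for all }z,
$$

because these inequalities are preserved when an independent $G_w$ is added to both variables. There are two cases.

- If $w$ is not a bottleneck, or if $z\ge\theta_w$, then $(M-z)_+=(Y_{w^-}-z)_+$. The inequality follows from the induction hypothesis and $C_w\ge_{\rm st}A_{w^-}$.
- If $w$ is a bottleneck and $z<\theta_w$, then (32) gives $\mathbb EM\le\mathbb EC_w$. Hence $\mathbb E(M-z)_+=\mathbb EM-z\le\mathbb EC_w-z\le\mathbb E(C_w-z)_+$.

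This completes the proof.

### H. Proof of Lemma 4

Every successful transmission of the threshold policy delivers a new packet, so $\lambda_v\le\lambda_{v^-}$. A packet *arrives* at a node in the first slot in which that node holds it. We ignore the initial packet, which is never transmitted. If a packet arrives at $v$ with age $\alpha$, call $(\alpha-D_v-h_v)_+$ its *lateness* at $v$. Define

$$
V_v=\limsup_{K\to\infty}\frac1K\,\mathbb E\big[\text{sum of the squared latenesses of the packets arriving at $v$ by slot }K\big].
$$

We prove by induction along each path that

$$
V_v\le3.5\,\sigma_v,\qquad\lambda_vh_v\le12.5,\qquad\lambda_v\sigma_v\le\sqrt2,\tag{33}
$$

and that $\lambda_v\sigma_v\le1$ if $v$ is the root or a bottleneck.

At the root, $V_0=\sigma_0=0$ and $\lambda_0h_0=h_0/(\lfloor h_0\rfloor+1)\le1$. Let $v\ne0$, write $u=v^-$, and put $s^2=p_v/q_v^2=\sigma_v^2-\sigma_u^2$ with $s\ge0$.

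*Step 1: the bound on $V_v$.* Suppose first that $s\ge\sigma_u$. A delivery in slot $k$ requires $B_{v,k}=1$, which is independent of $a_{u,k}$. The lateness of the delivered packet at $v$ is at most $(a_{u,k}-D_u-h_u)_+$. Lemma 3 gives $V_v\le4q_v\sigma_u^2$. Since $q_v\sigma_u\le q_vs\le1$ and $\sigma_v\ge\sqrt2\,\sigma_u$, we get $V_v\le4\sigma_u\le3.5\,\sigma_v$.

Suppose instead that $s<\sigma_u$. Consider a packet that arrives at $u$ with age $\alpha$ and lateness $L$. Starting from the slot in which its age is $\max\{\alpha,\theta_v\}$, let $G$ count the slots up to and including the first with $B_{v,k}=1$. Given the history at the arrival, $G$ has the law of $G_v$.

If the packet is still at $u$ and undelivered in that last slot, then (21) holds, and it is delivered. Thus, if it ever arrives at $v$, it does so with age at most $\max\{\alpha,\theta_v\}+G$. Its lateness there is at most $|L+G-1/q_v|$, whose conditional second moment is $L^2+s^2$. Summing over packets and using the induction hypothesis gives

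$$
V_v\le V_u+\lambda_us^2\le3.5\,\sigma_u+\sqrt2\,\frac{\sigma_v+\sigma_u}{\sigma_u}(\sigma_v-\sigma_u)\le3.5\,\sigma_v .
$$

The last step uses $\sigma_v\le\sqrt2\,\sigma_u$ and $\sqrt2(1+\sqrt2)<3.5$.

*Step 2: $v$ is a bottleneck.* Call a packet *early* if it arrives at $u$ with age at most $D_u+3h_v/4$. Since $h_u\le h_v/2$, every other packet has lateness greater than $h_v/4$ at $u$. The rate of those packets is at most

$$
\frac{16V_u}{h_v^2}\le\frac{56\sigma_v}{h_v^2}\le\frac{56}{13h_v}.
$$

To count the early packets delivered to $v$, let $m_1<m_2<\cdots$ be the timestamps of all packets delivered to $v$. By (21), packet $i+1$ is delivered in a slot $k\ge m_i+\theta_v+1$. Packet $i+2$ arrives at $u$ after that slot. If its age on arrival is $\alpha$, then

$$
m_{i+2}+\alpha\ge m_i+\theta_v+2 .
$$

Since $\theta_v>D_u+h_v-1$, an early packet $i+2$ has $m_{i+2}-m_i>h_v/4$. Up to slot $K$, the differences $m_{i+2}-m_i$ sum to at most $2K$. Early packets are therefore delivered at a rate of at most $8/h_v$. In total,

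$$
\lambda_vh_v\le8+\frac{56}{13}<12.5 .
$$

Since $h_v\ge13\sigma_v$, we also have $\lambda_v\sigma_v\le1$.

*Step 3: $v$ is not a bottleneck.* Let $w$ be the last bottleneck on the path to $v$, or the root if there is none. Then $h_v=h_w$ and $\lambda_v\le\lambda_w$, so $\lambda_vh_v\le12.5$.

Every link between $w$ and $v$ transmits whenever it has a newer packet than its receiver. Hence $U_{v,k}=U_{w,R'_k}$, where $R'_k$ is the ideal timestamp of $v$ in the subtree rooted at $w$, and $U_{w,j}=0$ for $j\le0$. Thus $U_{v,k}$ can increase only when $\max\{R'_k,0\}$ does. Lemma 2, applied to that subtree with $T=1$, gives $\lambda_v^2(\sigma_v^2-\sigma_w^2)\le1$. Therefore

$$
\lambda_v^2\sigma_v^2\le1+\lambda_w^2\sigma_w^2\le2 .
$$

This proves (33) and the lemma.
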